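# A short proof of the pseudoconvexity criterion for a quadratic fractional function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short and self-contained proof of the theorem of Cambini, Crouzeix and Martein which characterizes the pseudoconvexity of the ratio of a quadratic function to a nonconstant affine function, on the open half-space where the denominator is positive. A computation in one variable shows that the ratio is pseudoconvex there exactly when the numerator is convex or is nonnegative on the boundary hyperplane. The conditions of the theorem then follow by elementary linear algebra. We also obtain a two-step test, and we recover the known characterization for the sum of a linear and a linear fractional function.

**Key Words:** Pseudoconvexity, quadratic fractional functions, fractional programming.

**AMS subject classifications:** 26B25, 90C26, 90C32.

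## 1 Introduction

Many measures of efficiency, such as risk per unit of return, are ratios of a quadratic function to an affine one. When such a ratio is to be minimized it is useful to know whether it is pseudoconvex, because every stationary point is then a global minimum [7]. Cambini, Crouzeix and Martein [1, Theorem 2.1] settled this question on the half-space where the denominator is positive. Related work includes the study of quasiconvexity and pseudolinearity by R. Cambini and Carosi [3, 4] and a shorter treatment of the pseudolinear case by Ujvári [8]. For a general account of such fractional functions, see [2].

The proof in [1] quotes two results: a second order characterization of pseudoconvexity, and a criterion for semidefiniteness on a hyperplane. They lead to a quadratic inequality in the values of the function, which is discussed in seven cases. A further argument excludes stationary points.

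Our purpose is to prove the same theorem directly from the definition. Along a ray issuing from the boundary of the half-space, the function has the form $\lambda/t+\rho+\mu t$. Here $\lambda$ depends only on the origin of the ray and $\mu$ only on its direction, and pseudoconvexity fails precisely when both are negative. This one observation gives necessity and sufficiency together. The second order characterization, the quadratic inequality and its case analysis are no longer needed.

Theorems 2.1 and 4.1 below are due to [1]. Proposition 2.2 is the known hyperplane criterion used there (see [5, 6]); we prove it, so that nothing is left to a citation. Our contribution is the route through Proposition 2.1, which we have not met in the literature. The comparison above is with [1], as we have not had the full texts of [2, 3, 4, 8].

## 2 The main theorem

Let $A$ be a symmetric $m\times m$ matrix, let $a,b\in\mathbb R^m$ with $b\neq0$, and let $\alpha,\beta\in\mathbb R$. We consider

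$$f(x)=\frac{n(x)}{d(x)},\qquad n(x)=\tfrac12x^TAx-a^Tx+\alpha,\qquad d(x)=b^Tx+\beta \tag{2.1}$$

on the half-space $X=\{x: d(x)>0\}$, whose boundary is $H=\{x:d(x)=0\}$. We write $b^\perp=\{v:b^Tv=0\}$, and $\nu_-(A)$ for the number of negative eigenvalues of $A$, counted with multiplicity.

The function $f$ is *pseudoconvex* on $X$ if

$$x,y\in X,\quad f(y)<f(x)\ \Longrightarrow\ (y-x)^T\nabla f(x)<0.$$

This condition involves only the line through $x$ and $y$. Hence $f$ is pseudoconvex if and only if its restriction to each line meeting $X$ is pseudoconvex.

We shall use the expansion

$$n(z+th)=n(z)+t\,h^T(Az-a)+\tfrac12t^2\,h^TAh. \tag{2.2}$$

Taking $z\in H$, $h\in b^\perp$ and $t\to\infty$, we see that

$$n\ge0\text{ on }H\ \Longrightarrow\ A\text{ is positive semidefinite on }b^\perp. \tag{2.3}$$

We begin with a geometric form of the criterion.

**Proposition 2.1** *The function $f$ is pseudoconvex on $X$ if and only if $A$ is positive semidefinite or $n\geq0$ on $H$.*

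**Proof** The lines not parallel to $H$ meet $X$ in the rays $\{z+th:t>0\}$, where $z\in H$ and $b^Th=1$. On such a ray $d(z+th)=t$, so (2.2) gives

$$\varphi(t):=f(z+th)=\frac{\lambda}{t}+\rho+\mu t,\qquad \lambda=n(z),\quad \rho=h^T(Az-a),\quad\mu=\tfrac12h^TAh.$$

If $\lambda\ge0$, then $\varphi$ is convex. If $\lambda<0\le\mu$, then $\varphi'>0$. In both cases $\varphi$ is pseudoconvex. If $\lambda<0$ and $\mu<0$, then $\varphi$ has a strict maximum at $t=\sqrt{\lambda/\mu}$, so it is not pseudoconvex.

Suppose that neither condition of the proposition holds. Choose $z\in H$ with $n(z)<0$, and $h$ with $h^TAh<0$. After a small perturbation of $h$ we have $b^Th\ne0$, and after rescaling $b^Th=1$. On this ray $\lambda<0$ and $\mu<0$, so $f$ is not pseudoconvex.

Suppose that one of the conditions holds. Then $\lambda\ge0$ or $\mu\ge0$ on every ray. Moreover $A$ is positive semidefinite on $b^\perp$, trivially or by (2.3). Thus $f$ is convex on each line in $X$ parallel to $H$, since $d$ is a positive constant there. Hence $f$ is pseudoconvex. □

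It remains to express the condition "$n\geq 0$ on $H$" in terms of the data. For the quadratic part we use the following fact.

**Proposition 2.2** *Let $\nu_-(A)\ge1$. Then $A$ is positive semidefinite on $b^\perp$ if and only if $\nu_-(A)=1$ and there is $c$ with $Ac=b$ and $b^Tc\le0$.*

**Proof** **Necessity:** Every two-dimensional subspace contains a nonzero vector of $b^\perp$, so $A$ is negative definite on none of them. Hence $\nu_-(A)=1$. Next, we claim that

$$Aw\in\mathbb Rb\ \text{ and }\ b^Tw\ne0\ \Longrightarrow\ w^TAw<0. \tag{2.4}$$

Indeed, every vector can then be written as $v+tw$ with $v\in b^\perp$, and

$$(v+tw)^TA(v+tw)=v^TAv+t^2w^TAw.$$

This is negative for some $v$ and $t$, whereas $v^TAv\geq0$, and the claim follows.

By (2.4), $b$ is orthogonal to $\ker A$. Since $A$ is symmetric, $b=Ac$ for some $c$. By (2.4) with $w=c$, the number $b^Tc=c^TAc$ cannot be positive.

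**Sufficiency:** Let $u$ be an eigenvector for the negative eigenvalue. Then $u^\perp$ is spanned by eigenvectors with nonnegative eigenvalues. If $c$ belonged to $u^\perp$, the inequality $c^TAc=b^Tc\le0$ would force $b=Ac=0$. So $u^Tc\neq0$, and for each $v\in b^\perp$ there is $t$ with $v+tc\in u^\perp$. Therefore

$$0\le(v+tc)^TA(v+tc)=v^TAv+t^2\,b^Tc\le v^TAv.\qquad\square$$

We can now prove the theorem of [1].

**Theorem 2.1** *The function $f$ in (2.1) is pseudoconvex on $X$ if and only if one of the following holds:*

*i) $\nu_-(A)=0$;*

*ii) $\nu_-(A)=1$, and there are $\bar x,c$ with $A\bar x=a$, $Ac=b$, $b^Tc=0$, $d(\bar x)=0$ and $n(\bar x)\ge0$;*

*iii) $\nu_-(A)=1$, and there are $\bar x,c$ with $A\bar x=a$, $Ac=b$, $b^Tc<0$ and $\Delta:=d(\bar x)^2+2n(\bar x)\,b^Tc\le0$.*

**Proof** By Proposition 2.1, we may assume that $\nu_-(A)\ge1$, and we must show that $n\geq0$ on $H$ if and only if ii) or iii) holds.

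Whenever $A\bar x=a$, $Ac=b$ and $z=\bar x+sc$ lies in $H$, the equation $d(z)=0$ and the expansion (2.2) give

$$d(\bar x)=-s\,b^Tc,\qquad n(z)=n(\bar x)+\tfrac12s^2\,b^Tc,\qquad\text{and hence}\qquad\Delta=2n(z)\,b^Tc. \tag{2.5}$$

**Necessity:** Let $n\ge0$ on $H$. By (2.3) and Proposition 2.2, $\nu_-(A)=1$ and there is $c$ with $Ac=b$ and $b^Tc\le0$. The function $n$ attains its minimum over $H$ at some point $z$, because in suitable coordinates on $H$ it is a sum of polynomials of degree at most two in separate variables, each bounded below. At $z$ the gradient of $n$ is normal to $H$, that is, $Az-a=sb$ for some $s$. Hence $\bar x=z-sc$ satisfies $A\bar x=a$. Since $n(z)\ge0$, (2.5) gives ii) if $b^Tc=0$, and iii) if $b^Tc<0$.

**Sufficiency:** Put $s=0$ in case ii), and $s=-d(\bar x)/b^Tc$ in case iii). Then $z=\bar x+sc\in H$, and $n(z)\ge0$ by (2.5). Since $Az-a=sb$, (2.2) and Proposition 2.2 give

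$$n(z+v)=n(z)+\tfrac12v^TAv\ge0\qquad\text{for all }v\in b^\perp.$$

Thus $n\ge0$ on $H$. □

**Remark 2.1** *As noted in [1], the choice of $\bar x$ and $c$ is immaterial. If both systems are solvable, then $a$ and $b$ are orthogonal to $\ker A$, so adding elements of $\ker A$ to $\bar x$ and $c$ changes none of $b^Tc$, $d(\bar x)$, $n(\bar x)$. The proof also explains the two conditions: the minimum of $n$ on $H$ is $n(\bar x)$ in case ii), and $\Delta/(2b^Tc)$ in case iii).*

**Remark 2.2** *When $f$ is not pseudoconvex, the proof of Proposition 2.1 produces a ray on which $f$ has a strict interior maximum, so $f$ is not even quasiconvex. Since pseudoconvex functions are quasiconvex [7], the two properties coincide for $f$ on $X$. This equivalence is known; see [3].*

## 3 A test for the pseudoconvexity of f

An algorithm based on Theorem 2.1 is given in [1]. Proposition 2.1 provides another one, which uses only semidefiniteness tests. Fix $z\in H$ and a matrix $V$ whose columns form a basis of $b^\perp$, and define the $m\times m$ matrix

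$$B=\begin{pmatrix}V^TAV&V^T(Az-a)\\(Az-a)^TV&2n(z)\end{pmatrix}.$$

By (2.2), $2n(z+Vy)=w^TBw$ with $w^T=(y^T,1)$. The multiples of such vectors $w$ are dense in $\mathbb R^m$. Hence $n\ge0$ on $H$ if and only if $B$ is positive semidefinite.

- STEP 1: If $A$ is positive semidefinite, STOP: $f$ is pseudoconvex on $X$. Otherwise go to STEP 2.
- STEP 2: Form $B$. Then $f$ is pseudoconvex on $X$ if and only if $B$ is positive semidefinite.

**Example 3.1** *We take the data of [1, Example 3.2]:*

$$A=\begin{pmatrix}-1&2&-1\\2&-1&-1\\-1&-1&2\end{pmatrix},\quad a=\begin{pmatrix}4\\1\\-5\end{pmatrix},\quad b=\begin{pmatrix}-2\\1\\1\end{pmatrix},\quad\beta=4,\quad\alpha\in\mathbb R.$$

*STEP 1. The matrix $A$ has a negative diagonal entry, so we go to STEP 2.*

*STEP 2. Choose $z=(2,0,0)^T$, and let $V$ have columns $(1,1,1)^T$ and $(0,1,-1)^T$. Then $Az-a=3b$ and $B=\operatorname{diag}(0,\,3,\,2\alpha-20)$. So $f$ is pseudoconvex on $X$ exactly when $\alpha\ge10$, in agreement with [1].*

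## 4 An application

Proposition 2.1 also shortens the proof of [1, Theorem 4.1], which concerns the function

$$f(x)=q^Tx+\frac{p^Tx+\alpha}{b^Tx+\beta},\qquad p,q,b\in\mathbb R^m,\quad b\ne0. \tag{4.1}$$

**Theorem 4.1** *The function (4.1) is pseudoconvex on $X$ if and only if one of the following holds:*

*i) $q=kb$ for some $k\ge0$;*

*ii) $p=tb$ and $\alpha\ge t\beta$ for some $t\in\mathbb R$.*

**Proof** The numerator is $n(x)=(q^Tx)\,d(x)+p^Tx+\alpha$, so $h^TAh=2(q^Th)(b^Th)$. Thus $A$ is positive semidefinite if and only if $q^Th\ge0$ on the half-space $b^Th\geq0$, which is condition i).

On $H$ we have $n(x)=p^Tx+\alpha$. An affine function is nonnegative on a hyperplane if and only if it is a nonnegative constant there. Here this means $p=tb$ and $\alpha-t\beta\ge0$, which is condition ii). The result now follows from Proposition 2.1. □
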